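\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{define}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\p}{\mathbf{p}}

\begin{document}

\title{A Short Proof of Perfect Location Privacy\\ Under Anonymization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Location-based services (LBS) often protect their users by replacing identities with pseudonyms. Montazeri, Houmansadr, and Pishro-Nik showed that this gives perfect location privacy, in the sense of vanishing mutual information, if the pseudonyms are changed often enough. We give a short and self-contained proof of their theorems.

We first treat $n$ users who move independently over time among $r$ locations and are observed $m$ times each. Perfect location privacy holds if $m\le cn^{\frac{2}{r-1}-\alpha}$ for some $c,\alpha>0$.

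We then treat users who follow Markov chains on a graph with $|E|$ edges, where the condition is $m\le cn^{\frac{2}{|E|-r}-\alpha}$. One argument covers both models: an exact exchange identity, followed by a variance computation. It also bounds the expected leakage by $O(m^{d/2}/n)$, where $d=r-1$ or $d=|E|-r$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} wireless device that uses a location-based service leaves a trace of the places it has visited. Publishing the trace under a pseudonym hides the owner's name but not her habits. An adversary who knows how each user tends to move can match long traces to their owners. The designer therefore has to decide how many observations may be released under one pseudonym.

Montazeri, Houmansadr, and Pishro-Nik~\cite{mhp} answered this question for large networks. Suppose that the movements of each of $n$ users are described by $d$ real parameters, all known to the adversary. Their theorems state that $cn^{2/d-\alpha}$ anonymized observations per user carry asymptotically no information about a given user's location. They consider i.i.d.\ movements on two locations, i.i.d.\ movements on $r$ locations, and Markov chains.

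In this paper we prove all three theorems at once. The proof in~\cite{mhp} shows that the posterior distribution of a user's pseudonym is almost uniform over a crowd of similar users. We never compute that posterior. Instead, we weight each similar user by a likelihood ratio, which makes her \emph{exactly} exchangeable with the user to be protected. The adversary's gain in knowledge is then the conditional expectation of an average of uncorrelated random variables, and so it is small.

The whole proof is in the Appendix. It needs no sufficient statistics, sums over permutations, large deviations, limit theorems, or ergodic properties of Markov chains. It also yields a bound on the leakage for finite $n$, and shows that $m=o(n^{2/d})$ observations are few enough for the expected leakage to vanish.

\section{Related Work}

Location privacy mechanisms act either on the reported locations, as in cloaking~\cite{gruteser}, or on the identities, as in mix zones~\cite{beresford}. Shokri et al.~\cite{shokri} evaluate such mechanisms by the adversary's estimation error. Unnikrishnan~\cite{unni} studies optimal tests for matching a fixed number of long traces to their sources.

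The closest work is~\cite{mhp}. The model, the privacy notion, the three thresholds, and the idea of hiding a user among those with nearby parameters all come from that paper. In its arXiv version, the two-state theorem is proved through five lemmas: a sufficient statistic, the size of the crowd, a large deviation bound, a comparison of likelihoods, and near-uniformity of the posterior. The $r$-state theorem is argued by analogy. The Markov theorem is reduced to it by another sufficiency lemma and by treating the transition counts as multinomial. These counts are not exactly multinomial in general, and our proof does not need this step.

Takbiri et al.\ extend the framework to obfuscated traces~\cite{takbiri1} and to an adversary who learns from training traces~\cite{takbiri2}. The achievability proofs in~\cite{takbiri2} invoke the theorems of~\cite{mhp}. Both papers prove converse results for $m=cn^{2/d+\alpha}$, so the exponent $2/d$ is the right one. We know of no published proof of the three theorems other than that of~\cite{mhp}.

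A parallel line of work concerns the shuffle model of differential privacy. There, a user is hidden by extracting a common component from the distributions of the other users, as in the privacy blanket of Balle et al.~\cite{balle} and the clones of Feldman et al.~\cite{feldman}. Su et al.~\cite{su} obtain asymptotic expansions of mutual information in this model, and treat unequal distributions through the blanket decomposition. Han and Niles-Weed~\cite{han} compare shuffled independent samples with i.i.d.\ samples by bounding permanents. One of their hypotheses, a bounded $\chi^2$ divergence between users, resembles that of our Lemma~\ref{lem:var}. We use neither decompositions nor permanents.

The devices in our proof are classical. Weighting by a likelihood ratio is importance sampling; Tibshirani et al.~\cite{tibs} use it to make up for a lack of exchangeability. That an antisymmetric function of an exchangeable pair has mean zero is the starting point of Stein's method~\cite{stein}. That conditioning reduces a second moment is the Rao--Blackwell argument. Our contribution is to combine them in Lemma~\ref{lem:var} and to deduce the theorems from it.

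\section{Framework}
\subsection{Defining Location Privacy}

We use the setting of~\cite{mhp}. There are $n$ users and $r\ge2$ locations. User $u$ is at location $X_u(t)$ at time $t=1,2,\ldots$, and her \emph{trace} is
\[
\X_u=\big(X_u(1),\ldots,X_u(m)\big),
\]
where $m=m(n)$ is a positive integer. Her movements are governed by a parameter vector $\p_u$, called her \emph{profile}. Given the profiles, different users move independently. Pseudonyms are assigned by a uniformly random permutation $\Pi$ of $\{1,\ldots,n\}$, independent of everything else. The adversary knows all the profiles and observes
\[
\Y=\big(\X_{\Pi^{-1}(1)},\ldots,\X_{\Pi^{-1}(n)}\big).
\]

In each model below, the possible profiles form a bounded open set $R\subset\mathbb{R}^d$. The profile $\p_1$ is an arbitrary fixed point of $R$. The profiles $\p_2,\p_3,\ldots$ are drawn independently from a density $f$ on $R$ that satisfies
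\[
f(\p)\ge\delta>0\qquad\text{for all }\p\in R.
\]
We write
\[
I_n(k)=I\big(X_1(k);\Y\big)
\]
for the mutual information, in nats, computed with all the profiles held fixed. It is a function of the profiles, and its mean $\EE I_n(k)$ is the conditional mutual information given $\p_2,\ldots,\p_n$.

\begin{define}\label{def:privacy}
User $1$ has \emph{perfect location privacy} if, for almost every sequence $\p_2,\p_3,\ldots$,
\[
\lim_{n\to\infty}I_n(k)=0\qquad\text{for all }k\in\mathbb{N}.
\]
\end{define}

The mode of convergence is left implicit in~\cite{mhp}. Since $0\le I_n(k)\le\ln r$, Definition~\ref{def:privacy} implies convergence in mean and in probability as well. We will prove perfect location privacy for every $\p_1\in R$. By Fubini's theorem, it then also holds when $\p_1$ is drawn from $f$, and in that case it holds for each user by symmetry.

Throughout, $C$ denotes a constant that may depend on the model and on $\p_1$, $\delta$, and $k$, but not on $m$ or $n$.

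\section{Example}\label{sec:example}

A small case shows the effect of the weights. Take two users, locations $0$ and $1$, and $m=1$. Let $P_u$ be the distribution of $\X_u$, with $P_1(1)=1/2$ and $P_2(1)=1/3$. Suppose that the adversary sees one user at each location. There are two explanations, and we weight each by $L=P_1(\X_2)/P_2(\X_2)$:
\[
\begin{array}{c|c|c|c}
(\X_1,\X_2)&\text{probability}&L&\text{product}\\ \hline
(1,0)&1/3&3/4&1/4\\
(0,1)&1/6&3/2&1/4
\end{array}
\]
The first explanation is twice as likely as the second, but after weighting they are equal. This happens because $L$ changes the distribution of user $2$ into that of user $1$. The same is true for traces of any length and with any dependence over time.

\section{i.i.d.\ Model}
\subsection{Perfect Location Privacy with Two States}

Let the locations be $0$ and $1$, and let $X_u(1),X_u(2),\ldots$ be independent Bernoulli variables with parameter $p_u$. Here $R=(0,1)$ and $d=1$.

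\begin{thm}\label{thm:two}
In the two-state model, if $m\le cn^{2-\alpha}$ for some constants $c,\alpha>0$, then user $1$ has perfect location privacy. Moreover, for all $m$ and $n$,
\[
\EE I_n(k)\le C\,\frac{\sqrt m}{n}.
\]
\end{thm}

\subsection{The Idea of the Proof}

Suppose first that $N$ users have exactly the profile of user $1$, counting user $1$ herself. By symmetry, the posterior probability that user $1$ is at location $a$ at time $k$ equals the posterior mean of the fraction of these users who are there. That fraction has variance at most $1/N$, so the posterior stays close to the prior.

If the profiles are only close, the weights of Section~\ref{sec:example} restore the symmetry. The price is a factor in the variance, namely the second moment of the weights. This moment is bounded when $p_u-p_1$ is of order $m^{-1/2}$. The number of users in that range is of order $n/\sqrt m$, which explains the bound in Theorem~\ref{thm:two}. The Appendix gives the full argument.

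\subsection{Extension to $r$ States}

Now let $X_u(1),X_u(2),\ldots$ be i.i.d.\ on $r$ locations, with distribution $\p_u=(p_u(0),\ldots,p_u(r-1))$. All entries are positive. Dropping the last entry identifies the set $R$ of profiles with an open simplex of dimension $d=r-1$.

\begin{thm}\label{thm:r}
In the $r$-state model, if $m\le cn^{\frac{2}{r-1}-\alpha}$ for some constants $c,\alpha>0$, then user $1$ has perfect location privacy. Moreover, for all $m$ and $n$,
\[
\EE I_n(k)\le C\,\frac{m^{(r-1)/2}}{n}.
\]
\end{thm}

Theorem~\ref{thm:two} is the case $r=2$. The only effect of $r$ is on the volume of a neighborhood of radius $m^{-1/2}$, which is of order $m^{-d/2}$.

\section{Markov Chain Model}

Fix a directed graph on the locations $1,\ldots,r$, with edge set $E$ and with at least one edge leaving each location. Loops are allowed. Each user starts at location $1$ and follows a Markov chain on this graph. The profile $\p_u$ lists the transition probabilities $p_u(i,j)>0$ for $(i,j)\in E$. Dropping one entry from each row of the transition matrix identifies the set $R$ of profiles with a bounded open subset of $\mathbb{R}^d$, where $d=|E|-r$. We assume $d\ge1$, as is the case for every irreducible and aperiodic chain with $r\ge2$.

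\begin{thm}\label{thm:markov}
In the Markov chain model, if $m\le cn^{\frac{2}{|E|-r}-\alpha}$ for some constants $c,\alpha>0$, then user $1$ has perfect location privacy. Moreover, for all $m$ and $n$,
\[
\EE I_n(k)\le C\,\frac{m^{(|E|-r)/2}}{n}.
\]
\end{thm}

The proof in the Appendix treats Theorems~\ref{thm:two}--\ref{thm:markov} together.

\textit{Discussion:} The corresponding theorems in~\cite{mhp} also assume that $f$ is continuous and bounded above, and that the chains are irreducible and aperiodic. None of this is needed here. Dependence over time enters only through the product formula for the probability of a trace.

\section{Conclusion}

We gave one elementary proof of the perfect location privacy theorems of~\cite{mhp}, for both i.i.d.\ and Markov movements. The leakage is at most a constant divided by the number of users whose profiles lie within about $m^{-1/2}$ of the protected user's profile. With $d$ parameters per user, this gives an expected leakage of $O(m^{d/2}/n)$, and almost sure convergence to zero when $m\le cn^{2/d-\alpha}$.

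\appendix[Proof of Theorems \ref{thm:two}--\ref{thm:markov}]

\subsection{Plan of the Proof}

In every model, a profile consists of \emph{rows}, each a probability vector with positive entries. There is one row in the i.i.d.\ models and there are $r$ rows in the Markov model. The distribution $P_u$ of $\X_u$ is
\begin{equation}\label{eq:product}
P_u(x)=\prod_{t=1}^m p_u\big(x(t)\big)
\quad\text{or}\quad
\prod_{t=2}^m p_u\big(x(t-1),x(t)\big),
\end{equation}
where in the second case $x$ is a path in the graph starting at $1$. All the $P_u$ have the same finite support, and sums over traces are taken over this support.

Fix $k$. We may assume $m\ge k$. Indeed, replacing $m$ by $km$ gives the adversary more data and changes only the constants $c$ and $C$. The proof has three steps:
\begin{enumerate}
\item A set $J$ of users similar to user $1$ keeps the posterior close to the prior (Lemma~\ref{lem:var}).
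\item Users with nearby profiles are similar in this sense (Lemma~\ref{lem:near}).
\item The leakage is $O(1/|J|)$, and $J$ is large.
\end{enumerate}
The profiles are held fixed until the last part of step 3.

\subsection{Details of the Proof}

\begin{lem}\label{lem:var}
Let $J$ be a set of users that contains user $1$ and satisfies
\begin{equation}\label{eq:similar}
\sum_x\frac{P_1(x)^2}{P_u(x)}\le2\qquad\text{for all }u\in J.
\end{equation}
Then, for every set $B$ of traces,
\[
\Var\big(\Pr(\X_1\in B\mid\Y)\big)\le\frac{2}{|J|}.
\]
\end{lem}

\begin{proof}
Let $h=\mathbf{1}_B-P_1(B)$. For $u\in J$, put
\[
L_u=\frac{P_1(\X_u)}{P_u(\X_u)},\qquad
\xi_u=h(\X_1)+\big(h(\X_u)-h(\X_1)\big)L_u .
\]
In particular, $\xi_1=h(\X_1)$.

\emph{All the $\xi_u$ have the same conditional mean given $\Y$.} For $u\ne1$ and any value $y$ of $\Y$,
\begin{multline*}
\EE\big[(\xi_u-\xi_1)\mathbf{1}_{\{\Y=y\}}\big]
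=\sum_{x_1,\ldots,x_n}\big(h(x_u)-h(x_1)\big)\,P_1(x_1)P_1(x_u)\\
\times\Pr(\Y=y\mid x_1,\ldots,x_n)\prod_{v\ne1,u}P_v(x_v).
\end{multline*}
Because $\Pi$ is uniform, $\Pr(\Y=y\mid x_1,\ldots,x_n)$ is symmetric in $x_1,\ldots,x_n$. Exchanging $x_1$ and $x_u$ therefore changes the sign of the summand, and the sum is zero. Hence
\begin{equation}\label{eq:exchange}
\EE[\xi_u\mid\Y]=\EE[\xi_1\mid\Y]=\Pr(\X_1\in B\mid\Y)-P_1(B).
\end{equation}

\emph{The $\xi_u$ are orthogonal, and $\EE\xi_u^2\le2$.} For $u\ne1$ we have $\EE L_u=1$ and $\EE[h(\X_u)L_u]=\EE h(\X_1)=0$, so $\EE[\xi_u\mid\X_1]=0$. Given $\X_1$, these variables are independent and $\xi_1$ is constant. Thus $\EE[\xi_u\xi_v]=0$ for all distinct $u,v\in J$. Clearly $\EE\xi_1^2\le1$. For $u\ne1$, the bound $|h(\X_u)-h(\X_1)|\le1$ and~\eqref{eq:similar} give
\[
\EE[\xi_u^2\mid\X_1]
=\Var\big((h(\X_u)-h(\X_1))L_u\mid\X_1\big)\le\EE L_u^2\le2 .
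\]

Let $\bar\xi=|J|^{-1}\sum_{u\in J}\xi_u$. By~\eqref{eq:exchange}, Jensen's inequality, and orthogonality,
\[
\Var\big(\Pr(\X_1\in B\mid\Y)\big)
=\EE\big[\EE[\bar\xi\mid\Y]^2\big]\le\EE\bar\xi^{\,2}\le\frac{2}{|J|}.\qedhere
\]
\end{proof}

Next, let $R_m$ be the set of profiles $\p$ in which every entry $p(s)$ satisfies
\[
|p(s)-p_1(s)|\le\frac{p_1(s)}{2\sqrt m},
\]
and let $J=\{u\le n:\p_u\in R_m\}$. This set contains user $1$.

\begin{lem}\label{lem:near}
The set $J$ satisfies~\eqref{eq:similar}.
\end{lem}

\begin{proof}
For $u\in J$ we have $p_u(s)\ge p_1(s)/2$. Summing over the entries $s$ of any one row, we get
\[
\sum_s\frac{p_1(s)^2}{p_u(s)}
=1+\sum_s\frac{(p_1(s)-p_u(s))^2}{p_u(s)}\le1+\frac1{2m}.
\]
Insert~\eqref{eq:product} into~\eqref{eq:similar} and sum over $x(m)$, then over $x(m-1)$, and so on. Each of the at most $m$ summations runs over one row. The total is therefore at most $(1+\frac1{2m})^m\le\sqrt e<2$.
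\end{proof}

We now bound the leakage. Let $a$ range over the locations with $q_a=\Pr(X_1(k)=a)>0$, and put $g_a=\Pr(X_1(k)=a\mid\Y)$. The number $Q=\sum_a1/q_a$ depends only on $\p_1$ and $k$. By $\ln t\le t-1$ and Lemma~\ref{lem:var} with $B=\{x:x(k)=a\}$,
\begin{align}
I_n(k)=\EE\sum_a g_a\ln\frac{g_a}{q_a}
&\le\EE\sum_a g_a\Big(\frac{g_a}{q_a}-1\Big)\nonumber\\
&=\sum_a\frac{\Var(g_a)}{q_a}\le\frac{2Q}{|J|}.\label{eq:leak}
\end{align}

It remains to count $J$, and from here on expectations are over the profiles. The set $R_1$ is a neighborhood of $\p_1$ in $\mathbb{R}^d$, so it has volume $V>0$. The set $R_m\subset R$ is obtained by shrinking $R_1$ towards $\p_1$ by the factor $m^{-1/2}$. Hence $|J|-1$ is binomial with parameters $n-1$ and
\[
\rho=\int_{R_m}f\ \ge\ \delta V m^{-d/2},
\]
and $\EE\,t^{|J|-1}=(1-\rho+\rho t)^{n-1}$. Integrating over $t\in[0,1]$ gives $\EE[1/|J|]\le1/(n\rho)$. By~\eqref{eq:leak},
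\[
\EE I_n(k)\le\frac{2Q}{\delta V}\cdot\frac{m^{d/2}}{n},
\]
which is the bound stated in the three theorems.

Finally, suppose that $m\le cn^{2/d-\alpha}$. Then $n\rho\ge\delta Vc^{-d/2}n^{\alpha d/2}$, so taking $t=1/2$ gives
\[
\EE\sum_n2^{-(|J|-1)}\le\sum_n e^{-(n-1)\rho/2}<\infty ,
\]
where $J$ and $\rho$ depend on $n$. Thus $|J|\to\infty$ almost surely, and~\eqref{eq:leak} gives $I_n(k)\to0$ almost surely. There are only countably many $k$, so user $1$ has perfect location privacy. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{mhp}
Z.~Montazeri, A.~Houmansadr, and H.~Pishro-Nik, ``Achieving perfect location privacy in wireless devices using anonymization,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~12, no.~11, pp.~2683--2698, 2017; arXiv:1610.05210.

\bibitem{gruteser}
M.~Gruteser and D.~Grunwald, ``Anonymous usage of location-based services through spatial and temporal cloaking,'' in \emph{Proc. MobiSys}, 2003, pp.~31--42.

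\bibitem{beresford}
A.~R. Beresford and F.~Stajano, ``Mix zones: User privacy in location-aware services,'' in \emph{Proc. IEEE PerCom Workshops}, 2004.

\bibitem{shokri}
R.~Shokri, G.~Theodorakopoulos, J.-Y. Le~Boudec, and J.-P. Hubaux, ``Quantifying location privacy,'' in \emph{Proc. IEEE Symp. Security and Privacy}, 2011.

\bibitem{unni}
J.~Unnikrishnan, ``Asymptotically optimal matching of multiple sequences to source distributions and training sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~1, pp.~452--468, 2015.

\bibitem{takbiri1}
N.~Takbiri, A.~Houmansadr, D.~L. Goeckel, and H.~Pishro-Nik, ``Matching anonymized and obfuscated time series to users' profiles,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~2, pp.~724--741, 2019.

\bibitem{takbiri2}
N.~Takbiri, D.~L. Goeckel, A.~Houmansadr, and H.~Pishro-Nik, ``Asymptotic limits of privacy in Bayesian time series matching,'' arXiv:1902.06404, 2019.

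\bibitem{balle}
B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim, ``The privacy blanket of the shuffle model,'' arXiv:1903.02837, 2019.

\bibitem{feldman}
V.~Feldman, A.~McMillan, and K.~Talwar, ``Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling,'' arXiv:2012.12803, 2020.

\bibitem{su}
P.~Su, H.~Cheng, and P.~Wang, ``Mutual information bounds in the shuffle model,'' arXiv:2511.15051, 2025.

\bibitem{han}
Y.~Han and J.~Niles-Weed, ``Approximate independence of permutation mixtures,'' arXiv:2408.09341, 2024.

\bibitem{tibs}
R.~J. Tibshirani, R.~F. Barber, E.~J. Cand\`es, and A.~Ramdas, ``Conformal prediction under covariate shift,'' in \emph{Advances in Neural Information Processing Systems}, vol.~32, 2019.

\bibitem{stein}
C.~Stein, \emph{Approximate Computation of Expectations}. Hayward, CA: Institute of Mathematical Statistics, 1986.

\end{thebibliography}

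\end{document}
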